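\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\rmax}{\rho_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Consistency of Anchor-based Spectral Clustering\\ at Local Minima of $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchor-based spectral clustering is known to be consistent when the $m$ anchors are a random subsample and each is linked to at least a multiple of $\log m$ neighbors. In practice the anchors are often computed by $k$-means, which at best delivers a local minimum of a nonconvex objective. We show that, in any dimension, every local minimum with a small objective value is geometrically regular: its Voronoi cells are round, and nearby cells have comparable sizes. With such anchors, separated clusters are recovered exactly using a number of neighbors that does not grow with $m$. For smooth cluster boundaries this number depends on the dimension alone. Neither random anchors nor general fixed points of Lloyd's iteration have this property. The proof rests on a monotonicity formula for centroidal Voronoi tessellations. Combining it with Astala's area distortion theorem, we also show that for the uniform distribution on a square, every local minimum of $k$-means, with any number of centers, is within an absolute constant factor of the global minimum.
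\end{abstract}

\section{Introduction and Motivation}

Spectral clustering partitions data using the lowest eigenvectors of a graph Laplacian \cite{tutorial}. Its large sample behavior is well understood when the vertices of the graph are independent samples; see, for example, \cite{AV,CT}. On large data sets the eigenproblem is commonly transferred to a small set of $m$ anchors. In the KASP method \cite{KASP}, and in one of the two variants of LSC \cite{LSC}, the anchors are the centers found by $k$-means.

De Kergorlay and Higham \cite{dKH} proved that an anchor-based method, AnchorNN, recovers separated clusters if each anchor is joined to its $K$ nearest anchors, where $C\log m\le K=o(m)$. To make the analysis possible they replaced the $k$-means step of KASP by random subsampling. The convergence theory for landmark diffusion in \cite{ShenWu} also uses independent anchors. This leaves two questions. Is the method consistent with $k$-means anchors? If so, does the extra work bring any provable benefit?

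The difficulty is that $k$-means does not single out one set of anchors. Global minimization is NP-hard even in the plane \cite{MNV}, and a descent method may stop at any of many local minima. Global minimizers are known to be evenly spread \cite{ChoksiLu,GLP,Gruber}. The basic argument removes a center from a crowded region and reinserts it in an empty one. The same long range exchange underlies the constant factor guarantee for swap-based search \cite{Kanungo}. A local minimum need not resist such an exchange, and much less is known about it. It is unique for log-concave densities on the line \cite{Kieffer}, its structure has been described for well separated mixtures \cite{QZC}, and for general data it can be arbitrarily bad \cite{Kanungo}. We know of no earlier result, in dimension two or more, that controls the spacing of all local minima uniformly in the number of centers.

Theorem~\ref{thm:reg} provides such control. From it we deduce Theorem~\ref{thm:cons}, which answers both questions: with locally optimal $k$-means anchors the method is consistent, and the condition $K\ge C\log m$ may be replaced by $K\ge K_0$ for a constant $K_0$. A second consequence concerns $k$-means itself. Theorem~\ref{thm:square} shows that on the uniform square every local minimum is a constant factor approximation.

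\section{The Algorithm}

Let the data lie in the closure of a bounded open set $\Omega\subset\R^d$. For a finite set of anchors $Y\subset\R^d$ and $a\in Y$, write
\[
\rho(x):=\dist(x,Y),\quad V_a:=\{x\in\Ob:|x-a|=\rho(x)\},\quad \delta_a:=\dist(a,Y\setminus\{a\}).
\]
We call $V_a$ the cell of $a$ and $\delta_a$ its spacing. The $k$-means objective for a probability measure $\mu$ on $\Ob$ is
\[
E_\mu(Y):=\int\rho^2\,d\mu .
\]
We reserve $k$ for the number of clusters and use $m$ for the number of centers.

\begin{defn}
The set $Y$ is \textbf{centroidal} for $\mu$ if every cell has positive mass, distinct cells overlap in zero mass, and every anchor is the $\mu$-mean of its cell. A centroidal set is \textbf{$t$-stable} if $E_\mu$ cannot be lowered by moving one anchor a distance $t$, in either direction, along a coordinate axis. It is a \textbf{local minimum} if it is $t$-stable for all sufficiently small $t>0$.
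\end{defn}

If $\mu$ has a density, every local minimum in the usual sense satisfies this definition once the anchors with cells of zero mass are discarded. For the empirical measure $\nu_n$ of data $X_n=\{x_1,\dots,x_n\}$, a very short move reassigns no data point, so stability must be tested at a finite step length. We use $t=n^{-1/4}$.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$m$, $K$, $k$, $X_n$}
\Output{a partition of $X_n$ into $k$ clusters}
\BlankLine
$Y\leftarrow$ $m$ points of $X_n$ chosen uniformly at random\;
\Repeat{no anchor was moved}{
apply Lloyd's iteration until $Y$ is centroidal for $\nu_n$\;
if moving one anchor by $\pm n^{-1/4}$ along an axis lowers $E_{\nu_n}$, make one such move\;
}
$G(Y,K)\leftarrow$ graph joining each anchor to its $K$ nearest anchors\;
split $Y$ into $k$ groups by spectral clustering on $G(Y,K)$\;
give each data point the label of its nearest anchor\;
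\caption{Spectral clustering with $k$-means anchors}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} is AnchorNN with a descent loop inserted. Lloyd's iteration \cite{Lloyd} replaces each anchor by the mean of its cell and discards anchors with empty cells. If a data point is tied at a fixed point, reassigning it gives a further strict decrease. There are finitely many centroidal sets for $\nu_n$, so the loop terminates. As in \cite{dKH}, spectral clustering means embedding the vertices by $k$ lowest eigenvectors of the unnormalized Laplacian and taking an optimal $k$-means partition of the images.

Our analysis uses nothing about the route taken by the descent. It applies to any method that ends at a stable set with a small objective value.

\section{Test Cases}\label{sec:tests}

Two examples on the uniform unit square show what has to be ruled out. Here there is one cluster, so $G(Y,K)$ should be connected.

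\subsection{Random Anchors}
For a Poisson sample of mean size $m$, the graph is disconnected with probability tending to one if $K\le0.3\log m$ \cite{BBSW}. The logarithm in \cite{dKH} therefore reflects the way the anchors are chosen.

\subsection{Fixed Points of Lloyd's Iteration}
Cut the square into $p$ equal columns and $m/p$ equal rows, and let $Y$ consist of the centers of the rectangles. This set is centroidal, with objective $(p^{-2}+p^2m^{-2})/12$. If $K<m/p^2$, no edge joins two columns, so $G(Y,K)$ has at least $p$ components. Letting $p\to\infty$ slowly, we see that no choice $K=o(m)$ works for all centroidal sets, even when their objective tends to zero. The objective also exceeds the optimum by a factor of order $m/p^2$. A second order condition is thus needed in the results below.

\section{Consistency with $k$-means Anchors}

\subsection{Setting for Consistency Analysis}

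Let $d\ge2$. The points $x_1,x_2,\dots$ are i.i.d.\ with law $d\nu=q\,dx$ on $\Omega$, where $q$ is Lipschitz on $\Ob$ with minimum $q_{\min}>0$. The clusters $C_1,\dots,C_k$ are the connected components of $\Omega$. They are at mutual distance at least $\zeta>0$.

We assume that there are $\omega,H\ge0$ and $r_0>0$ with the following property. In each ball of radius $r_0$ centered in $\Ob$, and in suitable orthonormal coordinates $(y',y_d)$, the set $\Omega$ coincides with $\{y_d>f(y')\}$, where
\begin{equation}\label{eq:bdry}
f\text{ is $\omega$-Lipschitz and } f(y')+H|y'|^2\text{ is convex.}
\end{equation}
This covers convex clusters, and all clusters with $C^2$ boundary. For the latter we may take $\omega=1$. Unlike the Lipschitz condition in \cite{dKH}, it excludes re-entrant corners.

\subsection{Main Results}

\begin{thm}[Regularity of local minima]\label{thm:reg}
There are $C,\kappa,\gamma,K_0>0$ depending only on $d$ and $\omega$, constants $\varepsilon_0,\eta>0$ depending on $\Omega$ and $q$, and an almost surely finite $n_0$, for which the following holds. Suppose that either
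\begin{itemize}
\item[(a)] $Y$ is a local minimum for $\nu$ and $E_\nu(Y)\le\varepsilon_0$, or
\item[(b)] $n\ge n_0$, $Y$ is $n^{-1/4}$-stable for $\nu_n$, $|Y|\le n^\gamma$ and $E_{\nu_n}(Y)\le\varepsilon_0$.
\end{itemize}
Then
\begin{itemize}
\item[(i)] each cell $V_a$ contains a ball of radius $\delta_a/C$ and lies in $B(a,C\delta_a)$;
\item[(ii)] distinct anchors with $|a-b|\le\eta$ satisfy
\begin{equation}\label{eq:holder}
\delta_b\le C\,\delta_a^{\kappa}\,|a-b|^{1-\kappa};
\end{equation}
\item[(iii)] if two cells meet, each of their anchors is among the $K_0$ nearest anchors of the other.
\end{itemize}
\end{thm}

Inequality \eqref{eq:holder} is trivial for $\kappa=0$, and the main work is to obtain $\kappa>0$. Round cells alone could shrink geometrically towards a point, as in a Whitney decomposition, and crowd any number of anchors next to one large cell. Part (ii) shows that this does not happen at a local minimum.

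\begin{thm}[Consistency with bounded $K$]\label{thm:cons}
Let $\gamma,K_0,n_0$ be as above. There is $c_0>0$, depending on $\Omega$ and $q$, such that the following holds for $n\ge n_0$. If $Y$ is any $n^{-1/4}$-stable set for $\nu_n$ with $|Y|\le n^\gamma$, and
\[
K_0\le K\le c_0\,E_{\nu_n}(Y)^{-d/2},
\]
then the last three steps of Algorithm~\ref{alg} return exactly $C_1\cap X_n,\dots,C_k\cap X_n$.

In particular, if $m\to\infty$, $m\le n^\gamma$ and $K_0\le K=o(m)$, then Algorithm~\ref{alg} returns this partition with probability tending to one.
\end{thm}

Exact recovery with probability tending to one implies consistency in the sense of \cite{dKH}. With $K=K_0$ the graph has $O(m)$ edges, whereas the nearest neighbor graph on random anchors needs order $m\log m$.

\begin{thm}[Local minima on the square]\label{thm:square}
Let $\nu$ be uniform on the unit square. There is an absolute constant $C$ such that, for every $m$, every local minimum $Y$ with $m$ anchors satisfies
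\[
E_\nu(Y)\le C\min_{|Z|=m}E_\nu(Z).
\]
\end{thm}

The proofs have three ingredients.

First, stability makes cells round. The second variation of the objective is classical \cite{DFG}, and \cite{QZC} also uses perturbations of a local minimum to bound the size of cell boundaries. We use a finite difference version that tolerates sampling error.

Second, we test the centroid condition against a radial vector field, in the tradition of Pohozaev identities and monotonicity formulas \cite{Huisken,Pohozaev}. A weight depending on $|x|^2$ produces errors as large as the main term when cells are comparable in size to $|x|$. The new step is to use $|x|^2-\rho(x)^2$ instead. This function is affine on each cell, and it gives an exact identity in which every cell contributes with the same sign.

Third, in the plane a centroidal set carries a divergence free stress field. For round cells this yields a quasiconformal map with distortion below $3$. That is exactly the range in which Astala's theorem \cite{Astala} bounds the number of cells.

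\section{Summary}

Local optimality for $k$-means forces anchors to be regularly spaced. This gives a consistency theorem for spectral clustering with $k$-means anchors, and a provable advantage over random anchors, since a bounded number of neighbors suffices.

We have not optimized the constants. The proof gives a large $K_0$ and a small $\gamma$, and we do not bound the number of descent steps. We do not know whether Theorem~\ref{thm:reg} survives re-entrant corners, or whether Theorem~\ref{thm:square} holds for cubes of dimension three and above. The proofs are given in the appendices.

\begin{appendices}

\section{Proofs of Theorems~\ref{thm:reg} and~\ref{thm:cons}}

\subsection{Preliminary results}

The positive constants $C,c$ depend only on $d$ and $\omega$ and may change from line to line. Primed constants may also depend on $\Omega$ and $q$. A length is \emph{small} if it is below a threshold depending on $\Omega$ and $q$; finitely many such thresholds occur. In particular, $q$ varies by at most a factor $2$ on a ball of small radius. We write $|U|$ for Lebesgue measure and $\nn$ for the outer normal of $\Omega$.

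For small $r$, assumption \eqref{eq:bdry} gives three facts.
\begin{itemize}
\item[(G1)] If $x\in\Ob$, then $\Omega\cap B(x,r)$ contains a ball of radius $cr$.
\item[(G2)] If $U\subset\Ob$ lies in a ball of radius $r$, then every point of its convex hull is within $Hr^2$ of $\Ob$.
\item[(G3)] For almost every $x\in\partial\Omega$ and all $y\in\Ob\cap B(x,r)$, we have $(y-x)\cdot\nn(x)\le H|y-x|^2$.
\end{itemize}
The first follows from the Lipschitz bound. The others are Jensen's inequality and the supporting plane inequality for $f+H|\cdot|^2$.

By (G1), any $J$ balls of radius $crJ^{-1/d}$ cover at most half of $\Omega\cap B(x,r)$. So every set $Z$ of $J$ points satisfies
\begin{equation}\label{eq:quant}
\int_{\Omega\cap B(x,r)}\dist(y,Z)^2\,dy\ge c\,r^{d+2}J^{-2/d}.
\end{equation}

Let $\rmax:=\max_{\Ob}\rho$. Since $\rho$ is $1$-Lipschitz, (G1) shows that $\rmax\to0$ as $E_\nu(Y)\to0$. We assume throughout this subsection that $\rmax$ is small. Then no cell covers a whole cluster, so each cell meets another, and $\delta_a\le2\rmax$.

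\begin{lemma}\label{lem:vol}
Let $Y$ have $m$ points and be $t$-stable for $\mu$, where $0<t\le1$. Suppose that $|\mu(P)-\nu(P)|\le\varepsilon$ whenever $P$ is an intersection of at most $2m$ closed half-spaces. Then, for every $a\in Y$,
\[
\Big|\int_{V_a}(x-a)\,d\nu\Big|\le\varepsilon
\qquad\text{and}\qquad
|V_a|\le\Lambda(\delta_a^d+t^d)+\frac{\varepsilon}{t\,q_{\min}},
\]
where $\Lambda$ depends only on $d$ and $\omega$.
\end{lemma}

\begin{proof}
For a unit vector $v$, the integral of $v\cdot(x-a)$ over $V_a$ vanishes for $\mu$. Integrating over level sets shows that the integral for $\nu$ is at most $2\rmax\varepsilon\le\varepsilon$. This proves the first bound. For the second we may assume $|V_a|>\varepsilon/(tq_{\min})$, so that $\varepsilon\le t\nu(V_a)$.

For $b\ne a$ let $h_b(x):=|x-b|^2-|x-a|^2$. This function is affine and is nonnegative on $V_a$. Put $h:=\min_bh_b$.

\emph{Chords are short.} Let $b$ be an anchor nearest to $a$. In the coordinates of \eqref{eq:bdry} around $V_a$, choose a unit vector $\xi$ with $\xi_d\ge\omega|\xi'|$ and $|\xi\cdot(b-a)|\ge c\delta_a$. Motion in the direction $\xi$ preserves the epigraph. Hence the line through $x\in V_a$ parallel to $\xi$ meets $V_a$ in a segment, whose upper end $z=z(x)$ is equidistant from $a$ and another anchor $b'$. Let $\ell=\ell(x)$ be the length of this segment.

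On the segment $h_b$ is nonnegative and its slope has magnitude at least $c\delta_a$, so its mean is at least $c\delta_a\ell$. Also $h_b(x)=\delta_a^2-2(b-a)\cdot(x-a)$, so $\int_{V_a}h_b\,d\nu\le\delta_a^2\nu(V_a)+2\delta_a\varepsilon$. Therefore
\begin{equation}\label{eq:short}
\int_{V_a}\ell\,dx\le C(\delta_a+t)|V_a|.
\end{equation}

\emph{Chords are not far from the anchor.} Move $a$ to $a+v$, where $v$ is one of the $2d$ test moves. Let each point of $V_a$ choose its best anchor, and let all other points keep theirs. Since $a$ is the mean of $V_a$, the objective increases by at most
\[
t^2\mu(V_a)-\int_{V_a}\big(t^2-2v\cdot(x-a)-h(x)\big)_+d\mu .
\]
By stability this is nonnegative. Thus $\varphi:=(-2v\cdot(x-a)-h)_+$ satisfies $\int_{V_a}\varphi\,d\mu\le t^2\mu(V_a)$. On $V_a$ we have $0\le\varphi\le t$, and the sublevel sets of $\varphi$ are intersections of $m-1$ half-spaces. Hence
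\[
\int_{V_a}\varphi\,d\nu\le t^2\nu(V_a)+3t\varepsilon\le4t^2\nu(V_a).
\]
Summing over the test moves gives
\[
\int_{V_a}\Big(\frac{2t}{\sqrt d}|x-a|-h(x)\Big)_+dx\le Ct^2|V_a|.
\]
Now $h(x)\le h_{b'}(x)\le2|a-b'||x-z|\le4|z-a||x-z|$. If $|z-a|\ge t$ and $|x-z|\le t/(8\sqrt d)$, the integrand is therefore at least $t|z-a|/(2\sqrt d)$. Such points $x$ make up a fraction at least $ct/(\ell+t)$ of their segment. Consequently
\begin{equation}\label{eq:near}
\int_{V_a}\frac{|z-a|}{\ell+t}\,dx\le C|V_a|,
\end{equation}
since the segments with $|z-a|<t$ contribute at most $|V_a|$.

Apply Markov's inequality to \eqref{eq:short} and \eqref{eq:near}. On at least half of $V_a$ we get $|x-a|\le|z-a|+\ell\le C(\delta_a+t)$. So $|V_a|\le C(\delta_a+t)^d$.
\end{proof}

The next definition records what we need from Lemma~\ref{lem:vol}. The length $s$ absorbs the sampling error, and may be set to $0$ on a first reading.

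\begin{defn}
Let $s\ge0$. The set $Y$ is \textbf{$s$-regular} if each anchor lies in the convex hull of its cell,
\begin{equation}\label{eq:R1}
\sum_{a\in Y}\Big|\int_{V_a}(x-a)\,d\nu\Big|\le q_{\min}s^{d+1},
\end{equation}
and
\begin{equation}\label{eq:R2}
\sum_{a\in S}|V_a|\le\Lambda\sum_{a\in S}\delta_a^d+s^d\qquad\text{for all }S\subset Y.
\end{equation}
\end{defn}

For the rest of this subsection $Y$ is $s$-regular, $s$ is small, and $\sigma_a:=\max(\delta_a,s)$.

\begin{lemma}\label{lem:shape}
There is $L=L(d,\omega)\ge1$ such that $V_a\subset B(a,L\sigma_a)$ for all $a$. If $\delta_a\ge s$, then $V_a$ contains a ball of radius $c\delta_a$. For every anchor $a$ and every unit vector $v$,
\begin{equation}\label{eq:cov}
\int_{V_a}\rho^2\,dx\le C\int_{V_a}\big(v\cdot(x-a)\big)^2dx+Cs^2|V_a|.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in V_a$ be farthest from $a$, and put $R:=|x-a|$ and $\lambda:=\sigma_a+HR^2$. On the half of the segment $[a,x]$ nearer to $a$, choose at least $R/(8\lambda)$ points $z_j$ at mutual distance at least $4\lambda$. The open balls $B(z_j,2\lambda)$ are disjoint. By (G2) and (G1), each meets $\Omega$ in volume at least $c\lambda^d$.

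Suppose $V_b$ meets one of these balls at $y$. The affine function $h_b=|\cdot-b|^2-|\cdot-a|^2$ equals $|a-b|^2$ at $a$ and is nonnegative at $x$. So $h_b(z_j)\ge|a-b|^2/2$. Since $h_b(y)\le0$ and $|\nabla h_b|=2|a-b|$, we get $|a-b|\le8\lambda$. For all such $b$ the balls $B(b,\delta_b/2)$ are disjoint and lie in $B(a,12\lambda)$. By \eqref{eq:R2}, their cells have total volume at most $C\lambda^d$.

Comparing volumes gives $R\le C\lambda=C\sigma_a+CHR^2$. As $R$ is small, $R\le C\sigma_a$.

If $\delta_a\ge s$, then (G2) gives $\dist(a,\Omega)\le HL^2\delta_a^2\le\delta_a/4$. By (G1), the subset $\Omega\cap B(a,\delta_a/2)$ of $V_a$ contains a ball of radius $c\delta_a$. In this case both integrals in \eqref{eq:cov} are of order $\delta_a^{d+2}$. If $\delta_a<s$, then $\rho\le Ls$ on $V_a$, and \eqref{eq:cov} holds again.
\end{proof}

In the next three lemmas we place the origin at a point $o\in\Ob$ and set
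\[
\psi(x):=|x|^2-\rho(x)^2,\qquad\text{so that}\qquad\psi(x)-|a|^2=2a\cdot(x-a)\quad\text{on }V_a.
\]
Call a length $\lambda$ \emph{admissible} if some anchor $a_0$ has $|a_0|\le\lambda$ and $\sigma_{a_0}\le\lambda$.

\begin{lemma}\label{lem:comp}
There is $A=A(d,\omega)\ge2$ with the following property. If $\lambda$ is admissible, $x\in V_a$ and $\max(|x|,|a|)\ge A\lambda$, then $\psi(x)>0$, and any two of $|x|$, $|a|$ and $\sqrt{\psi(x)}$ differ by a factor at most $A$.
\end{lemma}

\begin{proof}
We claim that, for a large constant $A_0$, the bound $|x|\ge A_0\lambda$ implies $\psi(x)\ge|x|^2/A_0$. This is clear if $|x|\ge2\rmax$, so let $|x|$ be small.

By (G2) there is $y\in\Ob$ with $|y-x/2|\le H|x|^2$. Let $y\in V_b$. Comparing $b$ with $a_0$ gives $|x/2-b|\le|x|/2+e$, where $e:=\lambda+2H|x|^2\le2|x|/A_0$. By the parallelogram law,
\[
|b|^2=2|x/2-b|^2+|x|^2/2-|x-b|^2\le\psi(x)+2e|x|+2e^2.
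\]
If the claim fails, then $|b|\le4|x|/\sqrt{A_0}$. Whether or not $b=a_0$, it follows that $\sigma_b\le|b|+\lambda\le5|x|/\sqrt{A_0}$. On the other hand $|y-b|\ge|x|/2-5|x|/\sqrt{A_0}$. For large $A_0$ this contradicts Lemma~\ref{lem:shape}, and the claim is proved.

We always have $|a|\le|x|+\rho(x)\le2|x|+\lambda$, $\psi(x)\le|x|^2$ and $\psi(x)\le2|a||x|$. Together with the claim, these give the lemma with $A=3A_0$.
\end{proof}

The following identity is the core of the argument. It holds for any finite $Y$.

\begin{lemma}\label{lem:id}
Let $g:\R\to[0,\infty)$ be locally Lipschitz and nonincreasing. Put
\[
w(x):=\int_{\psi(x)}^{|x|^2}g(u)\,du,\qquad
D_a:=\int_{V_a}\big(g(|a|^2)-g(\psi)\big)\big(\psi-|a|^2\big)\,d\nu .
\]
Then $w\ge0$, $D_a\ge0$, and
\begin{multline}\label{eq:id}
\sum_aD_a+\int_{\partial\Omega}wq\,x\cdot\nn
=\int_\Omega\int_{\psi(x)}^{|x|^2}\Big[(d+2+x\cdot\nabla\log q)\,g(u)+2ug'(u)\Big]du\,d\nu\\
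+2\sum_ag(|a|^2)\,a\cdot\int_{V_a}(x-a)\,d\nu .
\end{multline}
\end{lemma}

\begin{proof}
The signs follow from $\psi\le|x|^2$ and the monotonicity of $g$. On $V_a$ we have $x\cdot\nabla\psi=2a\cdot x=2\psi-(\psi-|a|^2)$. Hence
\[
x\cdot\nabla w=2|x|^2g(|x|^2)-2\psi g(\psi)+g(\psi)(\psi-|a|^2),
\]
and so
\[
\dv(xw)=\int_\psi^{|x|^2}\big[(d+2)g+2ug'\big]du+g(\psi)(\psi-|a|^2).
\]
The $\nu$-integral of the last term over $V_a$ is $-D_a+2g(|a|^2)\,a\cdot\int_{V_a}(x-a)\,d\nu$. Now apply the divergence theorem on $\Omega$ to the Lipschitz field $xwq$.
\end{proof}

We measure the size of the cells near $o$, relative to the scale $R$, by
\[
F_o(R):=R^{-d-2}\int_{\Omega\cap B(o,R)}(\rho^2+s^2)\,dx .
\]

\begin{lemma}\label{lem:step}
There is $\alpha=\alpha(d,\omega)>0$ with the following property. Let $R_1$ be admissible and let $R_2\ge R_1$ be small. Suppose that $x\cdot\nn\ge0$ almost everywhere on $\partial\Omega\cap B(o,A^4R_2)$. Then
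\[
F_o(R_2)\le C(R_1/R_2)^\alpha F_o(A^3R_1).
\]
\end{lemma}

\begin{proof}
Let $\alpha\in(0,1)$, $\beta:=d+2-\alpha$ and $R_3:=A^3R_2$. The constants below do not depend on $\alpha$. Apply Lemma~\ref{lem:id} with $g:=(g_0-g_0(R_3^2))_+$, where
\[
g_0(u):=\begin{cases}
R_1^{-\beta},&u\le R_1^2,\\
u^{-\beta/2},&R_1^2\le u\le R_2^2,\\
R_2^{2\alpha}\,u^{-(d+2+\alpha)/2},&u\ge R_2^2.
\end{cases}
\]
By Lemma~\ref{lem:comp}, the set $\{\psi<R_3^2\}$ lies in $B(o,A^4R_2)$. Outside this set $w$ and the inner integral in \eqref{eq:id} vanish. So the boundary term is nonnegative. Since $R_2$ is small, on this ball $q$ is within a factor $2$ of $q(o)$ and $|x\cdot\nabla\log q|\le\alpha$. The square bracket in \eqref{eq:id} is therefore at most
\[
(d+3)R_1^{-\beta}\ \text{ if }u<R_1^2,\qquad
2\alpha u^{-\beta/2}\ \text{ if }R_1^2<u<R_2^2,\qquad
0\ \text{ if }u>R_2^2 .
\]
Let $S$ be the set of anchors with $A^2R_1\le|a|\le A^2R_2$, and put
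\[
I:=\sum_{a\in S}|a|^{-\beta}\int_{V_a}(\rho^2+s^2)\,dx,\qquad I_0:=R_1^\alpha F_o(A^3R_1).
\]
By (G1), $s^2R_1^{\alpha-2}\le CI_0$. We estimate both sides of \eqref{eq:id} after dividing by $q(o)$, using Lemma~\ref{lem:comp} throughout.

\emph{The right side.} The inner integral is over an interval of length $\rho^2$. Cells with $|a|<A^2R_1$ lie in $B(o,A^3R_1)$ and contribute at most $CI_0$. Cells with $a\in S$ have $\psi\ge|a|^2/A^2\ge R_1^2$ and contribute at most $C\alpha I$. The remaining cells have $\psi>R_2^2$ and contribute at most $0$. Finally, $g(|a|^2)|a|\le R_1^{1-\beta}$ and $s\le R_1$. So by \eqref{eq:R1} the last sum contributes at most $2R_1^{1-\beta}s^{d+1}\le2s^2R_1^{\alpha-2}\le CI_0$.

\emph{The left side.} Let $a\in S$ and $x\in V_a$. Both $|a|^2$ and $\psi(x)$ lie in $[|a|^2/A^2,A^2|a|^2]\subset[R_1^2,R_3^2]$. On the former interval $-g'\ge c|a|^{-\beta-2}$. By \eqref{eq:cov},
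\[
\frac{D_a}{q(o)}\ge c|a|^{-\beta-2}\int_{V_a}\big(a\cdot(x-a)\big)^2dx
\ge c|a|^{-\beta}\int_{V_a}(\rho^2+s^2)\,dx-Cs^2|a|^{-\beta}|V_a|.
\]
The negative terms sum to at most $Cs^2\int_{|x|\ge R_1}|x|^{-\beta}dx\le Cs^2R_1^{\alpha-2}\le CI_0$. For $a\notin S$ we use $D_a\ge0$.

We have shown that $cI\le C\alpha I+CI_0$. Fix $\alpha$ so small that this gives $I\le CI_0$. Every cell that meets $B(o,R_2)$ has $|a|\le AR_2$, so either it lies in $B(o,A^3R_1)$ or its anchor is in $S$. Hence
\[
R_2^\alpha F_o(R_2)=R_2^{-\beta}\int_{\Omega\cap B(o,R_2)}(\rho^2+s^2)\,dx\le CI+CI_0\le CI_0.\qedhere
\]
\end{proof}

Near a concave part of the boundary the condition $x\cdot\nn\ge0$ can fail. We restore it by moving the origin slightly at each scale.

\begin{lemma}\label{lem:decay}
There are $\theta=\theta(d,\omega)\in(0,1]$ and $\eta_1=\eta_1(\Omega,q)>0$ such that
\[
F_y(R)\le C(\sigma_a/R)^\theta\qquad\text{whenever }y\in V_a\text{ and }\sigma_a\le R\le\eta_1 .
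\]
\end{lemma}

\begin{proof}
Let $\Gamma\ge2$ and $4A^3L\sigma_a\le R\le\eta_1$. Set $R_1:=R/(2A^3)$ and $R_2:=2\Gamma R$. By (G1), choose $o$ with $B(o,cR_1)\subset\Omega\cap B(y,R_1/2)$. Then $|a-o|\le L\sigma_a+R_1/2\le R_1$, so $R_1$ is admissible for the origin $o$.

For $x\in\partial\Omega\cap B(o,A^4R_2)$, apply (G3) to the point $o+cR_1\nn(x)\in\Ob$. This gives
\[
(x-o)\cdot\nn(x)\ge cR_1-H(A^4R_2+R_1)^2\ge0,
\]
provided that $\eta_1$ is small in terms of $\Gamma$ and $H$. Lemma~\ref{lem:step} now yields
\[
F_y(\Gamma R)\le CF_o(2\Gamma R)\le C\Gamma^{-\alpha}F_o(R/2)\le C\Gamma^{-\alpha}F_y(R),
\]
with $C$ independent of $\Gamma$. Fix $\Gamma$ so that $C\Gamma^{-\alpha}\le1/2$, and then fix $\eta_1$.

For every $R\ge\sigma_a$ we have $\rho\le(L+1)R$ on $B(y,R)$, and so $F_y(R)\le C$. Iterating $F_y(\Gamma R)\le F_y(R)/2$ gives the result with $\theta=\log2/\log\Gamma$.
\end{proof}

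\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $m:=|Y|$ and $\gamma:=\theta/40\le1/20$. We first check that $\rmax$ is small and that $Y$ is $s$-regular.

In case (a), $\rmax$ is small if $\varepsilon_0$ is. Lemma~\ref{lem:vol} with $\mu=\nu$, $\varepsilon=0$ and $t\to0$ shows that $Y$ is $0$-regular.

In case (b), let $\mathcal P_n$ be the class of intersections of at most $2n^{1/20}$ closed half-spaces or balls. Half-spaces and balls together have VC dimension at most $d+2$. So $\mathcal P_n$ cuts at most $N_n:=(n+1)^{2(d+2)n^{1/20}}$ subsets out of any $n$ points. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} states that
\[
\mathbb P\Big(\sup_{P\in\mathcal P_n}|\nu_n(P)-\nu(P)|>\varepsilon\Big)\le8N_ne^{-n\varepsilon^2/32}.
\]
For $\varepsilon:=n^{-3/8}$ this is summable. Thus, almost surely, the supremum is at most $\varepsilon$ for all large $n$. The rest of the argument is deterministic and uniform in $Y$.

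Integrating over level sets in each cell gives $|E_\nu(Y)-E_{\nu_n}(Y)|\le C'm\varepsilon$, while \eqref{eq:quant} gives $E_\nu(Y)\ge c'm^{-2/d}$. So for large $n$,
\begin{equation}\label{eq:EE}
E_\nu(Y)\le2E_{\nu_n}(Y),
\end{equation}
and $\rmax$ is small. Apply Lemma~\ref{lem:vol} with $t=n^{-1/4}$, and let $s:=n^{-1/(16d)}$. Since $m\varepsilon=o(s^{d+1})$ and $m(t^d+\varepsilon/t)\le2n^{-3/40}=o(s^d)$, the set $Y$ is $s$-regular for large $n$.

In both cases, Lemma~\ref{lem:decay} at $R=\eta_1$ and \eqref{eq:quant} give $cm^{-2/d}\le C(\sigma_a/\eta_1)^\theta$. Thus every anchor satisfies
\[
\sigma_a\ge c\,\eta_1m^{-2/(d\theta)}.
\]
In case (b) the right side is at least $c\eta_1n^{-1/(20d)}$, which exceeds $s$ for large $n$. Hence $\sigma_a=\delta_a$ for all $a$, and Lemma~\ref{lem:shape} gives (i).

For (ii), put $\eta:=\eta_1/(2L+1)$ and $R:=(2L+1)|a-b|$, and take $y\in V_a$. Since $\delta_a,\delta_b\le|a-b|$, we have $V_b\subset B(y,R)$. So
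\[
c\,\delta_b^{d+2}\le\int_{V_b}\rho^2\,dx\le R^{d+2}F_y(R)\le CR^{d+2}(\delta_a/R)^\theta .
\]
This is \eqref{eq:holder} with $\kappa=\theta/(d+2)$.

For (iii), suppose $V_{b'}$ meets $V_b$. Then $|b'-b|\le2L\delta_b\le4L\rmax\le\eta$. By \eqref{eq:holder}, every anchor $a$ with $|a-b|\le2L\delta_b$ has $\delta_a\ge c\delta_b$. By volume, the number of such anchors is at most a constant $K_0$. So $b'$ is among the $K_0$ nearest anchors of $b$, however ties are broken.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
If $c_0$ is small, the condition on $K$ forces $E_{\nu_n}(Y)\le\varepsilon_0$ and, by \eqref{eq:EE}, $\rmax<\zeta/8$. Each cell then lies in exactly one $\overline{C_i}$. Let $Y_i$ be the set of anchors whose cells lie in $\overline{C_i}$. These finitely many closed cells cover a connected set, so their intersection graph is connected. By Theorem~\ref{thm:reg}(iii), $Y_i$ is connected in $G(Y,K)$.

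Anchors in different sets $Y_i$ are more than $3\zeta/4$ apart. Fix $a\in Y$ and $x\in V_a$, and let $J$ be the number of anchors within $\zeta/2$ of $a$. Their cells cover $\Omega\cap B(x,\zeta/4)$, so \eqref{eq:quant} gives $E_\nu(Y)\ge c'J^{-2/d}$. By \eqref{eq:EE}, $J>K$ if $c_0$ is small. Hence no edge joins different sets $Y_i$.

The components of $G(Y,K)$ are therefore $Y_1,\dots,Y_k$, and their indicators span the kernel of the Laplacian \cite[Proposition 2]{tutorial}. The spectral embedding is constant on each $Y_i$ and takes $k$ distinct values, so the groups returned are the $Y_i$. A data point in $C_i$ has its nearest anchor in $Y_i$. This proves the first assertion.

For the second, a data point is farther than $r$ from all the initial random anchors with probability at most $\exp(-c'mr^d)$. So the initial objective has expectation at most $C'm^{-2/d}$. The descent never increases the objective or the number of anchors. Since $K=o(m)$, Markov's inequality shows that $K\le c_0E_{\nu_n}(Y)^{-d/2}$ with probability tending to one.
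\end{proof}

\section{Proof of Theorem~\ref{thm:square}}

We use Astala's area distortion theorem in the following form; see \cite{Astala} and \cite[Section 13.1]{AIM}. If $f:\R^2\to\R^2$ is a $Q$-quasiconformal homeomorphism, $B$ is a disk and $U\subset B$ is measurable, then
\begin{equation}\label{eq:astala}
\frac{|f(U)|}{|f(B)|}\ge c_Q\Big(\frac{|U|}{|B|}\Big)^Q .
\end{equation}
An orientation preserving bi-Lipschitz map is $Q$-quasiconformal if the ratio of the singular values of its derivative is at most $Q$ almost everywhere.

In this appendix constants are absolute, and $\asymp$ denotes equality up to constant factors. Write $E:=E_\nu(Y)$. By \eqref{eq:quant} it suffices to show that $mE\le C$, and we may assume $m\ge2$.

\medskip
\noindent\emph{Step 1: regularity at all scales.}
On the square, Lemma~\ref{lem:vol} with $\varepsilon=0$ holds without assuming that $\rmax$ is small. In its proof, take $\xi$ to be a coordinate vector with $|\xi\cdot(b-a)|\ge\delta_a/\sqrt2$. Each segment either has an end on a bisector, which we call $z$, or has length $1$. In the second case let $z$ be either end; the integrand in \eqref{eq:near} is then at most $\sqrt2$. The proof of Lemma~\ref{lem:shape} also applies, because (G1) and (G2) hold for all $r\le\sqrt2$, with $H=0$.

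So each cell is convex, lies in $B(a,L\delta_a)$ and contains a disk of radius $c\delta_a$. A planar convex body $V$ with centroid $0$ contains $-V/2$. Hence the disk may be taken to be centered at $a$.

Reflect repeatedly in the sides of the square. This gives a periodic set, still called $Y$, whose Voronoi cells in $\R^2$ are the reflected cells. It is centroidal for Lebesgue measure, and its spacings are comparable to the old ones. So it satisfies the conclusions of Lemma~\ref{lem:shape} with $\Omega=\R^2$ and $s=0$.

In Lemmas~\ref{lem:comp}--\ref{lem:decay}, smallness served only to control $\partial\Omega$ and $q$, and the function $w$ used there has compact support. These lemmas therefore hold for the periodic set at all scales, and so does \eqref{eq:holder}. Let $r(x)$ be the diameter of the cell containing $x$, with any fixed choice on cell boundaries. If $x\in V_a$ and $y\in V_b$, then $|a-b|\le2|y-a|$. Hence
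\begin{equation}\label{eq:rr}
r(y)\le C\,r(x)^\kappa\big(r(x)+|x-y|\big)^{1-\kappa}\qquad\text{for all }x,y\in\R^2 .
\end{equation}

\medskip
\noindent\emph{Step 2: the stress field.}
Define a periodic, locally integrable field $T$ of symmetric positive semidefinite matrices by requiring that, for $\varphi\in C_c(\R^2)$,
\[
\int\varphi T=\sum_a\int_{V_a}\Big[\varphi(x)\rho(x)^2\,\mathrm{Id}+2(x-a)(x-a)^{\top}\!\int_0^1\varphi\big(a+u(x-a)\big)\,du\Big]dx .
\]
For a smooth compactly supported vector field $\xi$, the centroid condition gives
\[
\int\rho^2\dv\xi=-2\sum_a\int_{V_a}(x-a)\cdot\big(\xi(x)-\xi(a)\big)\,dx .
\]
This says that $\dv T=0$. Hence $T$ has an Airy stress function: there is $\Phi$ whose Hessian $D^2\Phi$ is $T$ conjugated by a quarter turn. The function $\Phi$ is convex, and $\nabla\Phi$ grows at most linearly.

Let $\mu_1\ge\mu_2$ be the eigenvalues of $\int_{V_a}(x-a)(x-a)^\top dx$. By Step 1, $\mu_1\asymp\mu_2\asymp\int_{V_a}r^2$. The eigenvalues of $\int_{V_a}D^2\Phi$ are $3\mu_1+\mu_2$ and $\mu_1+3\mu_2$. So the trace of this matrix is comparable to $\int_{V_a}r^2$, and its eigenvalue ratio is at most an absolute constant
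\[
Q_0<3 .
\]
The same bound on the ratio holds for every positive combination of these matrices.

\medskip
\noindent\emph{Step 3: a quasiconformal map.}
We smooth $\nabla\Phi$ on a scale somewhat larger than the local cell size. For $\epsilon\in(0,1/4)$, put
\[
\ell(x):=\sup_y\big(\epsilon^{-1}r(y)-\epsilon|x-y|\big).
\]
This function is periodic and $\epsilon$-Lipschitz. By \eqref{eq:rr} and Young's inequality, $r(y)\le\epsilon^2|x-y|+C\epsilon^{2-2/\kappa}r(x)$. So, with $N:=2/\kappa$,
\begin{equation}\label{eq:ell}
\epsilon^{-1}r\le\ell\le C\epsilon^{-N}r .
\end{equation}
Let $\chi(z):=(1+|z|^2)^{-2N-3}$ and
\[
f(x):=\int\nabla\Phi\big(x+\ell(x)z\big)\chi(z)\,dz .
\]
The integral depends smoothly on the pair $(x,\ell)$, so $f$ is locally Lipschitz. Writing $\ell=\ell(x)$, we have $Df=S+S'$ almost everywhere, where
\[
S:=\int D^2\Phi(x+\ell z)\chi(z)\,dz,\qquad
S':=\Big(\int D^2\Phi(x+\ell z)\,z\,\chi(z)\,dz\Big)(\nabla\ell)^\top .
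\]

By \eqref{eq:ell}, $r(x+\ell z)\le\epsilon\ell(1+|z|)$. Therefore $\chi(z)$ and $1+|z|$ vary by a factor $1+O(\epsilon)$ as $x+\ell z$ ranges over any one cell. By Step 2, $S$ is within $C\epsilon\tr S$ of a positive definite matrix with eigenvalue ratio at most $Q_0$, and
\[
\tr S\asymp\int r(x+\ell z)^2\chi(z)\,dz,\qquad\text{whence}\qquad c\,\epsilon^{2N}\ell^2\le\tr S\le C\ell^2 .
\]
The lower bound comes from applying \eqref{eq:ell} on $|z|\le1$. In the same way, splitting the integral at $|z|=\epsilon^{-1/2}$,
\[
\|S'\|\le C\epsilon\int r(x+\ell z)^2(1+|z|)\chi(z)\,dz
\le C\epsilon^{1/2}\tr S+C\epsilon^{2N+3}\ell^2\le C\epsilon^{1/2}\tr S .
\]

Fix $Q\in(Q_0,3)$, and then fix $\epsilon$ to be a sufficiently small absolute constant. The singular values of $Df$ then have ratio at most $Q$. They are comparable to $r^2$, and so are the eigenvalues of the symmetric part of $Df$. Since $r$ takes finitely many positive values, $f$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz homeomorphism of $\R^2$. It is $Q$-quasiconformal, and $\det Df\asymp r^4$.

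\medskip
\noindent\emph{Step 4: counting the cells.}
Let $\Omega$ again denote the unit square, and let $B\supset\Omega$ be a disk of radius $1$. By the Cauchy--Schwarz inequality and $\rho\le r$,
\[
|f(B)|\ge c\int_\Omega r^4\ge cE^2 .
\]
For $u>0$ let $U_u:=\{x\in\Omega:r(x)^2\le uE\}$. Then $|f(U_u)|\le Cu^2E^2|U_u|$. By \eqref{eq:astala}, $|U_u|^Q\le Cu^2|U_u|$, and so
\[
|U_u|\le\min\big(1,\,Cu^{2/(Q-1)}\big).
\]
As $Q<3$, the exponent exceeds $1$. Each cell has area comparable to $r^2$, and therefore
\[
mE\le C\int_\Omega\frac{E}{r^2}\,dx=C\int_0^\infty\frac{|U_u|}{u^2}\,du\le C .
\]
This completes the proof.\qed

\section{Further comments on monotonicity}

Lemma~\ref{lem:id} has a simple special case that needs no stability. Let $\nu$ be uniform on a convex set $\Omega$, let $Y$ be any centroidal set, and let $o\in\Ob$. Then
\[
\Theta(\tau):=\tau^{-d/2}\int_\Omega\Big(e^{\rho(x)^2/\tau}-1\Big)\,e^{-|x-o|^2/\tau}\,d\nu
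\]
is a nonincreasing function of $\tau>0$.

To see this, take $g(u)=e^{-u/\tau}$, so that $\Theta=\tau^{-d/2-1}\int w\,d\nu$. Differentiation shows that $-2\tau^{d/2+2}\,\Theta'(\tau)$ is the double integral in \eqref{eq:id}. The last sum in \eqref{eq:id} vanishes because $Y$ is centroidal, and the left side is nonnegative because $\Omega$ is convex.

Thus a fixed point of Lloyd's iteration that looks fine around $o$ at one scale, as measured by $\Theta$, looks at least as fine at every larger scale. In our proofs stability enters only through the roundness of the cells, which turns this monotonicity into the power decay of Lemma~\ref{lem:decay}.

\end{appendices}
\end{document}
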